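# A Short Convergence Proof for Guided Model Merging: Comparing the Coefficient Search with Every Global Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In Feddle, the method of Zhu et al., a server uses its own data to choose the coefficients that merge delayed client updates. Their main theorem states that, with in-domain server data, Feddle matches the rate of FedBuff and FedAvg, and improves on it under a signal-to-noise condition. We give a short, self-contained proof. The coefficient search competes with FedBuff run at *any* global step size, and two choices of that step size give the two parts of the theorem. The constants are explicit, and the hypothesis comparing delayed and current gradients is not needed. We also show that the theorem's bound on the coefficients must grow with the number of rounds, and we prove the faster rate without that bound.

## 1. Introduction

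Federated learning (FL) usually merges client updates with fixed weights [2, 3]. When the server also holds data, it can learn the weights. Zhu et al. [1] develop this idea for asynchronous communication. Their Theorem 1 says that the learned weights preserve the usual $O(1/\sqrt K)$ rate over $K$ rounds, and gain a further factor of order $1/\sqrt K$ when the gradient noise is controlled by the gradient.

**Difficulties in the Existing Proof.** The argument in [1] estimates how much the search gains after the FedBuff step. It bounds the coefficient gradient from below through fourth powers of the full gradient. It then controls gradient norms across local steps, delays and server steps. Several of its estimates are imported from the appendix of [4]. Two observations let us avoid all of this.

> *Observation 1:* Up to a quadratic penalty, one gradient step on the coefficients is as good as any other choice of coefficients.
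>
> *Observation 2:* After averaging over rounds, clients and local steps, delay and local drift form a single error, which the triangle inequality controls.

**The contributions are as follows:**

- **(1)** We prove both parts of [1, Theorem 1] from one inequality, without using any earlier convergence result.
- **(2)** We remove the hypothesis $C_{\max}\|\nabla F_j(w^k)\|^2\ge\|\nabla F_j(w^{k-\tau})\|^2$.
- **(3)** We show that the faster rate forces coefficients of order at least $\sqrt K$, and we extend the theorem to unbounded coefficients.

The out-of-domain result of [1] is not treated here.

## 2. Related Work

**Learning from Decentralized Data.** FedAvg [2] and FedBuff [3] are the synchronous and asynchronous baselines. Yang et al. [5] analyze FedAvg with the step sizes used below, and Wang et al. [6] analyze FedBuff under heterogeneity. More general noise models for FedAvg are studied in [7]. These analyses do not involve a search on server data.

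**Learning from Hybrid Data.** SmartFL [8] and FedLAW [9] also fit merging weights on server data. The closest work is [1], to which the algorithm, the theorem and the smoothness bound in coefficient space are due. We know of no other proof of that theorem.

**Proof Techniques.** Our ingredients are classical. A subspace search inherits the guarantee of a method whose step lies in the subspace [10]. A gradient step minimizes a quadratic upper model [11]. Descent under relative noise is covered in [12], and the resulting $O(1/K)$ rate for SGD is in [13]. We also borrow the random iteration index [14], the view of delay as a perturbation [15], and the device of paying for delay with earlier descent [16]. What we add is their combination for the finite search of [1].

## 3. Problem Statement

The statement in [1] leaves the rate, the arrival model and the server's optimizer implicit. We fix them as in its proof and in the analyses [3, 4] on which it builds.

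**Federated Learning.** There are $J$ clients with losses $F_j$. Let $F=\frac1J\sum_jF_j$ and $\Phi=F(w^0)-\inf F<\infty$. The *rate* of a method is
$$r=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(w^k)\|^2.$$

**Asynchronous Communication.** In round $k$, updates arrive from $M$ clients $j_1,\dots,j_M$. They are sampled uniformly without replacement, independently of earlier rounds [4, Assumption 4.5]. The $m$th update has delay $\tau_m\le\min(k,\tau)$, which may depend on earlier rounds and on the sampled clients. It consists of $Q$ local steps:
$$y_{m,0}=w^{k-\tau_m},\qquad y_{m,q+1}=y_{m,q}-\eta_lg_{m,q},\qquad \Delta_m=y_{m,Q}-y_{m,0}.$$
Here $g_{m,q}=g_{j_m}(y_{m,q};\xi_{m,q})$ uses fresh, independent noise. We suppress the round index and put
$$\bar g=\frac1{MQ}\sum_{m,q}g_{m,q},\qquad \beta=Q\eta_l,\qquad \eta=\eta_g\beta.$$
FedBuff moves to $w^k+\frac{\eta_g}M\sum_m\Delta_m=w^k-\eta\bar g$. FedAvg is the case $\tau=0$.

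**Coefficient Search.** Let $D$ be the matrix with columns $\Delta_1,\dots,\Delta_M$, and let $f(c)=F(w^k+Dc)$. Feddle starts from the FedBuff coefficients $c_0=\frac{\eta_g}M\mathbf 1$ and takes $T\ge1$ steps:
$$c_{t+1}=c_t-\eta_ch_t,\qquad w^{k+1}=w^k+Dc_T.$$
The vector $h_t$ is the server's estimate of $\nabla f(c_t)$. If $D=0$, then $w^{k+1}=w^k$.

**Step Sizes.** Naming the positive constants hidden in [1], we take
$$\eta_g=a\sqrt{QM},\qquad \eta_l=\frac b{Q\sqrt K},\qquad \eta_c=\frac{\gamma}{L\|D\|_F^2},$$
where $\|D\|_F^2=\sum_m\|\Delta_m\|^2$ and $L$ is the smoothness constant below. In particular, $\eta K=ab\sqrt{QMK}$.

## 4. Theoretical Analysis

Assumptions 1–4 are those of [1], and hold for all $j$ and $w$. Proofs are in Appendix A.

**Assumption 1 (Unbiasedness).** $\mathbb E\,g_j(w;\xi)=\nabla F_j(w)$.

**Assumption 2 (Bounded variance).**
$$\mathbb E\|g_j(w;\xi)-\nabla F_j(w)\|^2\le\sigma_l^2(w)\le\sigma_l^2,\qquad \frac1J\sum_j\|\nabla F_j(w)-\nabla F(w)\|^2=\sigma_g^2(w)\le\sigma_g^2.$$

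**Assumption 3 (Bounded gradient).** $\|\nabla F_j(w)\|\le G$.

**Assumption 4 (Smoothness).** $\nabla F_j$ is $L$-Lipschitz.

The proof in [1] identifies the expected server loss with $F$, and takes the server's noise to be controlled by its gradient. We record this explicitly. Exact server gradients give $B=1$.

**Assumption 5 (In-domain server data).** Conditionally on everything before server step $t$, we have $\mathbb Eh_t=\nabla f(c_t)$ and $\mathbb E\|h_t\|^2\le B\|\nabla f(c_t)\|^2$. The step size constant satisfies $\gamma\le1/B\le1$.

Let $\nu=(J-M)/(J-1)$, with $\nu=0$ if $M=J$, and set
$$V=\frac{\sigma_l^2}{QM}+\frac{\nu\sigma_g^2}M,\qquad \epsilon_0=L\beta(1+\tau\eta_g).$$
As in [1], the baseline is the convergence bound for FedBuff and FedAvg, which we also prove:
$$r_{FL}=\frac{4\Phi}{\eta K}+8L\eta V+3\epsilon_0^2(G^2+\sigma_l^2)=O\!\left(\frac{\Phi+\sigma_l^2+\nu Q\sigma_g^2}{\sqrt{QMK}}+\frac1K\right).$$
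For $\tau=0$, this is the order obtained in [5] under both full and partial participation.

**Theorem 1 (In-domain data; Theorem 1 of [1]).** *Let Assumptions 1–5 hold, and let every entry of $c_T$ have absolute value at most $c_{\max}$ in every round. Put $\epsilon=L\beta(1+\tau Mc_{\max})$.*

*(i) If $L\eta\le1/8$, then FedBuff and FedAvg have rate at most $r_{FL}$, and*
$$r_{Feddle}\le r_{FL}+3\epsilon^2(G^2+\sigma_l^2)=r_{FL}+O(1/K).$$

*(ii) Suppose also that*
$$\sigma_l^2(w)+\sigma_g^2(w)\le C\|\nabla F(w)\|^2\quad\text{for all }w,\tag{1}$$
*and put $\rho=\sqrt{1+C}$. If $\epsilon\le1/(6\rho)$ and $L\eta\le\gamma/(108\rho^2)$, then*
$$r_{Feddle}\le\frac{216(1+C)L\Phi}{\gamma K}.\tag{2}$$
*Consequently, for $K\ge\sqrt{M/Q}$,*
$$r_{Feddle}\le\frac{\sqrt{QMK}}{\sqrt{QMK}+C_T\big(K-\sqrt{M/Q}\big)}\,r_{FL},\tag{3}$$
*where $C_T=A_0(1-4^{-T})$ and $A_0=\gamma/\big(108\,abL(1+C)\big)$.*

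**Remark 1.** The conditions on $\epsilon$ and $\eta$ hold for all large $K$, and for every $K$ if $b$ is small. They make explicit the small step sizes that the proof in [1] also requires. The constant $A_0$ decreases in $C$ and $L$, and does not involve $C_{\max}$, $\tau$ or $T$. The theorem also covers exact minimization of $f$, for which Lemma 1 below is immediate.

The coefficient bound is more restrictive than it appears.

**Proposition 1 (Bounded coefficients limit the rate).** *Let Assumptions 1–4 and (1) hold. Consider any rule $w^{k+1}=w^k+Dc$ whose coefficients have absolute value at most $\mu/M$, where $L\beta(1+\tau\mu)\le1/(6\rho)$. Its rate satisfies*
$$r\ge\frac{\|\nabla F(w^0)\|^2}{1+6\rho L\mu b\sqrt K}.$$

**Remark 2.** Suppose $\nabla F(w^0)\ne0$. Taking $\mu=\eta_g$ shows that the baselines, at these step sizes, really have rate of order $1/\sqrt K$. Thus (2) improves on their actual rate as well as on their bound.

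Taking $\mu=Mc_{\max}$ and comparing with (2) shows that the hypotheses of part (ii) force $c_{\max}=\Omega(\sqrt K)$. If $c_{\max}$ is held fixed, as in the proof in [1], that part is therefore vacuous for large $K$. Our condition on $\epsilon$ allows $c_{\max}$ to be a small multiple of $\sqrt K$, and the next theorem drops the bound entirely.

That theorem also covers the normalized atlas used in the implementation of [1]. There, $D$ has at most $\kappa M$ columns for some $\kappa\ge1$, all rescaled to a common positive length. We require that they include the rescaled nonzero updates of the current round, and that $c_0$ reproduce the FedBuff step. The other columns are arbitrary. For the matrix $D$ of Section 3, set $\kappa=1$.

**Theorem 2 (Unbounded coefficients).** *Let Assumptions 1–5 hold, with either choice of $D$, and let $8L\eta\max(1,T\tau^2)\le1$. Then $r_{Feddle}\le2r_{FL}$. If also (1) holds, $\epsilon_0\le1/(12\rho)$ and $L\eta\le\gamma/(108\kappa\rho^2)$, then*
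$$r_{Feddle}\le\max\left\{\frac{216\kappa(1+C)}\gamma,\ 64T\tau^2\right\}\frac{L\Phi}K.$$

**Remark 3.** These step size conditions again hold for all large $K$. The price of removing $c_{\max}$ is the dependence on $T\tau^2$.

## 5. Conclusion

The in-domain guarantee for Feddle follows from one comparison. Comparing the search with FedBuff's own step gives the baseline rate. Comparing it with a step of constant size gives the $O(1/K)$ rate. The same argument extends to unbounded coefficients. Like the analysis in [1], it concerns the population loss and does not address the generalization error of a finite server dataset.

## References

[1] J. Zhu, R. Yao, T. Ceritli, S. Ozkan, M. B. Blaschko, E. Noh, J. Min, C. J. Min, M. Ozay. Guided model merging for hybrid data learning: Leveraging centralized data to refine decentralized models. WACV, 2026. arXiv:2503.20138.

[2] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

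[3] J. Nguyen et al. Federated learning with buffered asynchronous aggregation. AISTATS, 2022.

[4] Y. Wang, S. Wang, S. Lu, J. Chen. FADAS: Towards federated adaptive asynchronous optimization. ICML, 2024.

[5] H. Yang, M. Fang, J. Liu. Achieving linear speedup with partial worker participation in non-IID federated learning. ICLR, 2021.

[6] Y. Wang, Y. Cao, J. Wu, R. Chen, J. Chen. Tackling the data heterogeneity in asynchronous federated learning with cached update calibration. ICLR, 2024.

[7] Z. Wang, K. Huang, K. H. Johansson, S. Pu. On federated averaging with partial participation under the ABC variance condition. arXiv:2611.14239, 2026.

[8] Y. Xie et al. Robust federated learning against both data heterogeneity and poisoning attack via aggregation optimization. arXiv:2211.05554, 2022.

[9] Z. Li, T. Lin, X. Shang, C. Wu. Revisiting weighted aggregation in federated learning with neural networks. ICML, 2023.

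[10] G. Narkiss, M. Zibulevsky. Sequential subspace optimization method for large-scale unconstrained problems. Technical report, Technion, 2005.

[11] Y. Nesterov. Gradient methods for minimizing composite functions. Mathematical Programming, 2013.

[12] L. Bottou, F. E. Curtis, J. Nocedal. Optimization methods for large-scale machine learning. SIAM Review, 2018.

[13] S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. AISTATS, 2019.

[14] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM Journal on Optimization, 2013.

[15] H. Mania et al. Perturbed iterate analysis for asynchronous stochastic optimization. SIAM Journal on Optimization, 2017.

[16] D. P. Bertsekas, J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods.* Prentice Hall, 1989.

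## A. Proof

### A.1. The Main Theorem

We use the standard fact that a function with $\Lambda$-Lipschitz gradient differs from its linearization by at most $\frac\Lambda2\|u\|^2$ at displacement $u$. The first lemma contains everything that Theorem 1 needs about the search.

**Lemma 1.** *In each round, and for every real $s$, the expectation $\mathbb E_S$ over the server's noise satisfies*
$$\mathbb E_SF(w^{k+1})\le F(w^k-s\bar g)+\frac L\gamma(s-\eta)^2\,\frac1{MQ}\sum_{m,q}\|g_{m,q}\|^2.$$

*Proof.* The case $D=0$ is trivial. Otherwise $\nabla f(c)=D^\top\nabla F(w^k+Dc)$ is Lipschitz with constant $L\|D\|_F^2=\gamma/\eta_c$. Since $\gamma B\le1$,
$$\mathbb E_Sf(c_{t+1})\le\mathbb E_Sf(c_t)-\frac{\eta_c}2\,\mathbb E_S\|\nabla f(c_t)\|^2.\tag{4}$$
Keep only the decrease from the first step. For any $u$, completing the square and then using smoothness gives
$$\mathbb E_Sf(c_T)\le f(c_0)+\langle\nabla f(c_0),u\rangle+\frac{\|u\|^2}{2\eta_c}\le f(c_0+u)+\frac{\|u\|^2}{\eta_c}.$$
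Take $u=\frac{s-\eta}{\beta M}\mathbf 1$. Then $D(c_0+u)=-s\bar g$ and $\|u\|^2=(s-\eta)^2/(\beta^2M)$. Finally, $\|D\|_F^2\le\frac{\beta^2}Q\sum_{m,q}\|g_{m,q}\|^2$ by Jensen's inequality. ∎

Now draw the indices $(k,m,q)$ uniformly and independently of the run. Include them in $\mathbb E$, and write $\|X\|_*=(\mathbb E\|X\|^2)^{1/2}$. Abbreviate $w=w^k$, $j=j_m$, $y=y_{m,q}$ and $g=g_{m,q}$, and define
$$R=\|\nabla F(w)\|_*,\qquad U=\|g\|_*,\qquad W=\|w^{k+1}-w^k\|_*,\qquad \delta=L\|y-w\|_*.$$
The rate is $R^2$, and Assumptions 1–3 give $U^2\le G^2+\sigma_l^2$. By Jensen's inequality, $\|\bar g\|_*\le U$, and both $\|\Delta_m\|_*$ and $\|y-y_{m,0}\|_*$ are at most $\beta U$.

**Lemma 2.** *For any merging rule:*

- *(a)* $\mathbb E\langle\nabla F(w),\bar g\rangle\ge R^2-R\delta$.
- *(b)* $\|\bar g\|_*^2\le4(R^2+V+\delta^2)$.
- *(c) Under (1),* $U\le2\rho(R+\delta)$.
- *(d)* $\delta\le L\beta U+L\tau W$.

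*Proof.* Split $g$ into four terms:
$$g=\nabla F(w)+\big[\nabla F_j(w)-\nabla F(w)\big]+\big[g-\nabla F_j(y)\big]+\big[\nabla F_j(y)-\nabla F_j(w)\big].$$
The middle two have mean zero given $k$ and the earlier rounds. The last has $*$-norm at most $\delta$. This gives (a).

For (b), average the four terms over $(m,q)$. The second becomes a centered sample mean drawn without replacement, with mean square at most $\nu\sigma_g^2/M$. The third becomes a mean of $QM$ martingale differences, with mean square at most $\sigma_l^2/(QM)$. Now use $\|\sum_{i=1}^4x_i\|^2\le4\sum_i\|x_i\|^2$.

Under (1), the sum of the first two terms has $*$-norm at most $\rho R$. The third has $*$-norm at most $\sqrt C\,\|\nabla F(y)\|_*\le\sqrt C(R+\delta)$. Adding $\delta$ for the last gives (c).

For (d), the point $y_{m,0}$ is separated from $w^k$ by at most the $\tau$ preceding global steps. For each fixed $i\ge1$, the step $w^{k-i+1}-w^{k-i}$, read as zero when $i>k$, has $*$-norm at most $W$. Add $\|y-y_{m,0}\|_*\le\beta U$. ∎

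*Proof of Theorem 1.* Expand $F(w^k-s\bar g)$ in Lemma 1 by smoothness, and average over $k$. The losses telescope, so Lemma 2(a) gives, for every $s\ge0$,
$$\boxed{\,s\,(R^2-R\delta)\le\frac\Phi K+\frac{Ls^2}2\|\bar g\|_*^2+\frac L\gamma(s-\eta)^2U^2.\,}\tag{5}$$
The coefficient bound gives $W\le Mc_{\max}\beta U$. Hence $\delta\le\epsilon U$ by Lemma 2(d).

**(i) Choose $s=\eta$.** The last term of (5) vanishes. Using $R\delta\le(R^2+\delta^2)/2$, Lemma 2(b) and $L\eta\le1/8$, we get
$$\frac{R^2-\delta^2}2\le\frac\Phi{\eta K}+2L\eta V+\frac{R^2+\delta^2}4,$$
that is,
$$R^2\le\frac{4\Phi}{\eta K}+8L\eta V+3\delta^2.\tag{6}$$
Since $\delta^2\le\epsilon^2(G^2+\sigma_l^2)$, the bound for Feddle follows. FedBuff and FedAvg also satisfy (5) at $s=\eta$. Their coefficients equal $\eta_g/M$, so $\delta\le\epsilon_0U$, and (6) bounds their rate by $r_{FL}$.

**(ii) Choose $s=\gamma/(54L\rho^2)$.** By hypothesis, $s\ge2\eta$. Lemma 2(c) gives $\delta\le\epsilon U\le(R+\delta)/3$. Therefore $\delta\le R/2$ and $U\le3\rho R$. Substituting in (5),
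$$\frac s2R^2\le\frac\Phi K+\frac{3Ls^2}{2\gamma}\cdot9\rho^2R^2=\frac\Phi K+\frac s4R^2.$$
Thus $R^2\le4\Phi/(sK)$, which is (2). Since $r_{FL}\ge4\Phi/(\eta K)$ and $s\ge\eta+s/2$,
$$R^2\le\frac{\eta K}{\eta K+sK/2}\,r_{FL}=\frac{\sqrt{QMK}}{\sqrt{QMK}+A_0K}\,r_{FL}.$$
This implies (3), because $A_0K\ge C_T\big(K-\sqrt{M/Q}\big)\ge0$. ∎

### A.2. The Coefficient Bound

Nothing in this subsection is needed for Theorem 1.

*Proof of Proposition 1.* As above, $W\le\mu\beta U$ and $U\le3\rho R$. Write $v_k=\nabla F(w^k)$. Smoothness gives
$$\|v_{k+1}\|^2\ge\|v_k\|^2-2L\|v_k\|\,\|w^{k+1}-w^k\|.$$
Sum this and apply Cauchy–Schwarz. For every fixed $n<K$,
$$\mathbb E\|v_n\|^2\ge\|v_0\|^2-2LKRW\ge\|v_0\|^2-6\rho L\mu\beta KR^2.$$
Average over $n$, use $\beta K=b\sqrt K$, and solve for $R^2$. ∎

*Proof of Theorem 2.* We first check that Lemma 1 holds for the normalized atlas, with $\gamma/\kappa$ in place of $\gamma$ in its conclusion. Let $\ell$ be the common column length. Give $u$ the entry $(s-\eta)\|\Delta_m\|/(\beta M\ell)$ on the column coming from $\Delta_m$, and zero elsewhere. Then $D(c_0+u)=-s\bar g$, and
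$$\|D\|_F^2\|u\|^2\le\kappa\,\frac{(s-\eta)^2}{\beta^2M}\sum_m\|\Delta_m\|^2,$$
which is the required estimate.

Next we bound the server's movement by its descent. Assumption 5 gives
$$L\,\mathbb E_S\|D(c_{t+1}-c_t)\|^2\le\eta_c\,\mathbb E_S\|\nabla f(c_t)\|^2\le G^2/L.$$
In particular, $Z=\|D(c_T-c_0)\|_*$ is finite. Summing (4) and applying Cauchy–Schwarz yields
$$\mathbb E_Sf(c_T)\le f(c_0)-\frac L{2T}\,\mathbb E_S\|D(c_T-c_0)\|^2.$$
So (5) at $s=\eta$ improves to
$$\eta(R^2-R\delta)+\frac L{2T}Z^2\le\frac\Phi K+\frac{L\eta^2}2\|\bar g\|_*^2.\tag{7}$$
Also $W\le\eta U+Z$, so Lemma 2(d) gives
$$\delta\le\epsilon_0U+L\tau Z.\tag{8}$$

Deriving (6) from (7) adds $2LZ^2/(T\eta)$ to its left side. By (8), $3\delta^2\le6\epsilon_0^2U^2+6L^2\tau^2Z^2$. The added term absorbs $6L^2\tau^2Z^2$, since $L\eta T\tau^2\le1/8$. Hence $R^2\le2r_{FL}$.

Now assume the remaining hypotheses. If $\delta\le R/2$, the proof of Theorem 1(ii) applies with $\gamma/\kappa$ in place of $\gamma$, and gives $R^2\le216\kappa\rho^2L\Phi/(\gamma K)$.

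Otherwise $R<2\delta$. Then Lemma 2(c) gives $U\le6\rho\delta$, so (8) gives $\delta\le2L\tau Z$. In (7), use $R\delta-R^2\le\delta^2/4$, $\|\bar g\|_*\le U$ and $L\eta\rho^2\le1/108$ to obtain
$$\frac L{2T}Z^2\le\frac\Phi K+\Big(\frac14+\frac16\Big)\eta\delta^2\le\frac\Phi K+\frac\eta2\delta^2.$$
Multiplying by $8LT\tau^2$ gives
$$\delta^2\le4L^2\tau^2Z^2\le\frac{8LT\tau^2\Phi}K+\frac{\delta^2}2.$$
Therefore $R^2<4\delta^2\le64T\tau^2L\Phi/K$. ∎
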